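# SHARP MOMENT THRESHOLDS FOR HIGH-DIMENSIONAL R² STATISTICS WITH I.I.D. LATENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study determines how far the moment condition in the central limit theorem (CLT) for R² statistics can be lowered. The dimension is proportional to the sample size $n$, and the population is a linear image of at most $(1-\varepsilon)n$ independent and identically distributed components. If these have a finite moment of order above $8/3$, we expand R², for arbitrary loadings, into a Gaussian term and an explicit sum of independent variables. The expansion reduces the known sixth-moment condition to a fourth-moment condition, and gives a necessary and sufficient condition for the kurtosis-free Gaussian limit when the fourth moment is infinite. We then prove that root-$n$ convergence fails under every centering in two cases: for every square loading matrix if the tail index is in $(2,8/3)$, and for every loading matrix if it is in $(2,12/5)$. Examples show that both thresholds are sharp.

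**Key words and phrases:** Heavy tails, high dimension, independent components model, lower bound, multiple correlation coefficient.

## 1. Introduction

The squared multiple correlation coefficient $\rho_p^2$ is the proportion of the variance of a response $y$ explained by its best linear predictor from $\mathbf x=(x_1,\dots,x_p)'$. Its sample version is the $R^2$ statistic. The sampling theory goes back to Fisher (1928); see Dedecker, Guedj and Taupin (2024) for non-Gaussian populations with fixed $p$.

When $c_n=p/n\to c\in(0,1)$, the statistic is biased, and the quantity to study is

$$S_n=\sqrt n\,\{R^2-c_n-(1-c_n)\rho_p^2\}. \tag{1.1}$$

Zheng et al. (2014) prove a CLT for $S_n$ in an *independent components* (IC) model. They need four moments, together with either Gaussian kurtosis or uniformly small loadings of the response. Guo and Cheng (2022) treat linear regression with sub-Gaussian regressors. Li and Hong (2024) allow arbitrary loadings and describe a sixth moment as the cost of this generality. Hong, Li and Pan (2026) consider estimation when $p>n$.

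Infinite fourth moments have been handled for other scale-invariant statistics. Heiny and Parolya (2024) and Li et al. (2024) study sample correlation matrices, and Li, Pan and Zhou (2026) find a boundary at tail index $5/2$ for Hotelling's $T^2$. These results do not cover $R^2$, whose behavior depends on how the response and the regressors share the latent components.

This study has two contributions, both for identically distributed components. The first is an expansion of $S_n$ that holds for all loadings under a moment of order above $8/3$. It describes exactly how loadings can be traded against moments. The second is a pair of sharp lower bounds showing where the trade must stop: at tail index $8/3$ for square loading matrices, and at $12/5$ for general ones.

Section 2 states the model and the results. Section 3 specializes them to linear regression. The Appendix contains all proofs.

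## 2. Main Results

### 2.1. The model

We observe $n$ independent copies of

$$\begin{pmatrix}y\\ \mathbf x\end{pmatrix}=\boldsymbol\mu+\mathbf A\mathbf w,\qquad \mathbf A=\begin{pmatrix}\mathbf a_1'\\ \mathbf A_2\end{pmatrix}\in\mathbb R^{(p+1)\times m},\qquad \operatorname{rank}(\mathbf A)=p+1 .$$

The statistic $R^2$ is computed from the regression of $y$ on $\mathbf x$ with an intercept.

**Assumption 1.** *As $n\to\infty$, $c_n\to c\in(0,1)$, $\limsup m/n<1$, and $\rho_p\to\rho\in[0,1)$.*

**Assumption 2.** *The components $w_1,\dots,w_m$ are independent copies of a variable $w$ with mean zero and variance one, whose law does not depend on $n$.*

We say that $w$ has *tail index* $\alpha$ if $C^{-1}t^{-\alpha}\le \mathrm P(|w|>t)\le Ct^{-\alpha}$ for some $C$ and all $t\ge1$.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^m$ onto the row space of $\mathbf A_2$, and put

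$$\mathbf a=\frac{\mathbf a_1}{|\mathbf a_1|},\qquad \mathbf u=\frac{(\mathbf I-\mathbf P)\mathbf a}{|(\mathbf I-\mathbf P)\mathbf a|},\qquad d_i=a_i^2-u_i^2 .$$

Thus $\mathbf a$ and $\mathbf u$ are the normalized loadings of the response and of the population residual, and $(\mathbf a'\mathbf u)^2=1-\rho_p^2$. The limiting variance of $S_n$ for Gaussian data is

$$\sigma_1^2=(1-c)^2(1-\rho^2)^2\Big(\frac{2c}{1-c}+4\rho^2\Big).$$

### 2.2. Expansion of the R² statistic

Let $w_{ji}$ be the $i$th component of the $j$th observation, and define

$$\psi_i(t)=(t^2-1)\Big(a_i^2-\frac{u_i^2}{1+P_{ii}t^2/n}\Big),\qquad J_n=\frac1{\sqrt n}\sum_{j=1}^n\sum_{i=1}^m\psi_i(w_{ji}).$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that $\mathbb E|w|^\nu<\infty$ for some $\nu>8/3$. Then*

$$S_n=(1-c_n)(1-\rho_p^2)(G_n+J_n)+o_P(1), \tag{2.1}$$

*where $G_n$ is asymptotically Gaussian and independent of $J_n$, in the sense that, for all real $s,t$,*

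$$\mathbb Ee^{\mathrm i(sG_n+tJ_n)}-e^{-s^2V_n/2}\,\mathbb Ee^{\mathrm itJ_n}\to0,\qquad V_n=\frac{2c}{1-c}+4\rho^2-2\sum_id_i^2. \tag{2.2}$$

Tightness of $J_n$ is not assumed. The denominator in $\psi_i$ is a leverage effect. A component with $P_{ii}w_{ji}^2\gg n$ is absorbed by the fitted regression, so it enters the total sum of squares but hardly affects the residual sum of squares.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) If $\tau=\mathbb Ew^4<\infty$, then $S_n/\sigma_n\to N(0,1)$ in distribution, where*
$$\sigma_n^2=\sigma_1^2+(1-c)^2(1-\rho^2)^2(\tau-3)\sum_id_i^2 .$$

*(b) If $\mathbb Ew^4=\infty$, then $\sqrt n(R^2-\lambda_n)\to N(0,\sigma_1^2)$ for some constants $\lambda_n$ if and only if*
$$\Lambda_n\triangleq\sum_i\mathbb E\min\{n,\psi_i(w)^2\}\to0 .$$

*(c) If $w$ has tail index $\alpha\in(3,4)$, then $S_n\to N(0,\sigma_1^2)$ if and only if $n^{1-\alpha/4}\sum_i|d_i|^{\alpha/2}\to0$.*

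*(d) If $\max_i(|a_i|+|u_i|)=O(n^{-1/2})$, then $S_n-\sqrt n(1-c_n)(1-\rho_p^2)B_n\to N(0,\sigma_1^2)$, where*
$$B_n=\sum_iu_i^2\,\mathbb E\,\frac{(w^2-1)P_{ii}w^2}{n+P_{ii}w^2}.$$

**Remark 1.** The variance in (a) is that of Li and Hong (2024), rewritten in terms of $d_i$. Their sixth moment is therefore unnecessary for identically distributed components. They also allow the components to have different laws, which we do not. Part (d) shows that evenly spread loadings preserve normality well below four moments, although the centering may change. If $m=p+1$ and the tail index is $\alpha\in(8/3,3)$, then $\sqrt nB_n$ in (d) grows like $n^{(3-\alpha)/2}$.

### 2.3. Lower bounds and their sharpness

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $w$ has tail index $\alpha>2$. Then*

$$\sup_{\lambda\in\mathbb R}\mathrm P\big(|R^2-\lambda|\le n^{-\gamma}\big)\to0 \tag{2.3}$$

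*in each of the following cases.*

*(a) $\alpha<12/5$ and $\gamma>3-6/\alpha$, with no further condition on the loadings.*

*(b) $\alpha<8/3$, $\gamma>2-4/\alpha$, and $\liminf\sum_ia_i^2(a_i^2+P_{ii})>0$. The last condition always holds if $m=p+1$.*

Both ranges contain values $\gamma<1/2$. Hence no deterministic bias correction restores the root-$n$ rate.

For $\mathbf A=\mathbf I_{p+1}$ we have $J_n=0$. Theorem 1 then gives the CLT above $8/3$, and Theorem 2(b) excludes it below. Thus $8/3$ is sharp in both theorems. The next example shows that $12/5$ is sharp too.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, with $\liminf(m-p)/n>0$ and*
$$\mathbf x=(w_1,\dots,w_p)',\qquad y=(m-p)^{-1/2}\sum_{i>p}w_i,$$
*so that $\rho_p=0$. If $\mathbb E|w|^\nu<\infty$ for some $\nu>12/5$, then $S_n\to N\{0,2c(1-c)\}$ in distribution.*

**Remark 2.** The obstruction at $12/5$ comes from observations with two large components. One makes $y$ large, and the other pushes the leverage toward one. Theorem 2 concerns the $R^2$ statistic, not all estimators of $\rho_p^2$. We do not decide the boundary cases $\alpha=8/3$ and $\alpha=12/5$.

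## 3. Inference on ρ² in a Linear Regression

Consider $y=\beta_0+\boldsymbol\beta'\mathbf x+\sigma_\epsilon w_m$, where $\mathbf x$ is a linear function of $w_1,\dots,w_{m-1}$. This is the setting of the confidence interval of Li and Hong (2024), which is built around $R^{*2}=(R^2-c_n)/(1-c_n)$.

**Corollary 2.** *Suppose that this regression satisfies Assumptions 1 and 2.*

*(a) If $\rho>0$ and $w$ has a finite moment of order above $8/3$, then $\sqrt n(R^2-\lambda_n)$ is tight for some constants $\lambda_n$ if and only if $\mathbb Ew^4<\infty$.*

*(b) If $w$ has tail index $\alpha\in(8/3,4)$, then $S_n\to N(0,\sigma_1^2)$ if and only if $\rho_p^2=o(n^{1/2-2/\alpha})$.*

*(c) If $w$ has tail index $\alpha\in(2,8/3)$, every interval that contains $R^{*2}$ and has length $O_P(n^{-1/2})$ covers $\rho_p^2$ with probability tending to zero. This holds even if $\rho_p=0$.*

In this model, the usual null limit thus survives down to tail index $8/3$, whereas root-$n$ estimation of a positive $\rho^2$ by $R^{*2}$ needs four moments.

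## Appendix: Proofs

Theorem 1 uses the martingale and rank-one perturbation method of Bai and Silverstein (2004) and Bai, Miao and Pan (2007). Theorem 2 uses the principle, formalized by Chatterjee (2019), that a statistic cannot concentrate if an undetectable perturbation of the data moves it.

### A.1. Preliminaries

Fix $r\in(1,3/2)$ such that $w$ has a finite moment of order above $2r$. Put

$$\delta=n^{1/r-1},\qquad \eta=\delta^r=n^{1-r},\qquad\text{so that}\quad n^{-1/2}\le\eta\le\delta .$$

We write $\|\cdot\|_r$ for the $L^r$ norm, $|\cdot|_r$ for the $\ell_r$ norm, and $\circ$ for the entrywise product. The symbol $\lesssim$ hides constants independent of $n$ and of all indices. Our estimates are unaffected by deleting a bounded number of observations.

To include the intercept, append a coordinate $w_0=1$ to $\mathbf w$, set $a_0=u_0=0$, and extend $\mathbf P$ block diagonally by $P_{00}=1$. We call $\mathbf w_1,\dots,\mathbf w_n$ the rows. By invariance, take $y=\mathbf a'\mathbf w$, and let $e=\mathbf u'\mathbf w$. Then

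$$1-R^2=(1-\rho_p^2)\,\mathrm{RSS}/\mathrm{TSS},$$

where RSS is the residual sum of squares of $e$ on $\mathbf P\mathbf w$, and $\mathrm{TSS}=\sum_j(y_j-\bar y)^2$.

For a matrix $\mathbf C$, write $\langle\mathbf C\rangle=\sum_{i\ne k}C_{ik}w_iw_k$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_j|^r\le2\sum\mathbb E|X_j|^r$ for martingale differences. Together with Burkholder's inequality, it gives

$$\|\mathbf g'\mathbf w\|_{2r}\lesssim|\mathbf g|,\qquad \|\langle\mathbf C\rangle\|_{2r}\lesssim\|\mathbf C\|_F,\qquad \Big\|\sum_ig_i(w_i^2-1)\Big\|_r\lesssim|\mathbf g|_r. \tag{A.1}$$

Let $\mathbb E_j$ denote expectation given the first $j$ rows. If $f_j$ does not depend on row $j$ and $|f-f_j|\le X_j+X_j^*$ with $X_j,X_j^*\ge0$, then

$$\|f-\mathbb Ef\|_r\lesssim\Big(\sum_j\mathbb EX_j^2\Big)^{1/2}+\Big(\sum_j\mathbb E(X_j^*)^r\Big)^{1/r}. \tag{A.2}$$

To see this, split $f-f_j$ into two parts bounded by $X_j$ and $X_j^*$, and apply $\mathbb E_j-\mathbb E_{j-1}$ to each.

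**Lemma 1.** *For every $D$ there is $c_0>0$ such that $\sum_j\mathbf w_j\mathbf w_j'\succeq c_0n\mathbf I_{m+1}$ with probability $1-O(n^{-D})$.*

*Proof.* Tikhomirov (2016) proves the following. If an $n\times k$ matrix has i.i.d. entries from a fixed nondegenerate law and $\limsup k/n<1$, then after any deterministic shift its least singular value is at least $c_1\sqrt n$ with probability at least $1-e^{-c_2n}$, for large $n$. The constants do not depend on the shift.

Let $\mathbf W=(w_{ji})_{j\le n,\,1\le i\le m}$. Append an independent column shifted by $K\mathbf 1$, apply the bound to vectors $(\mathbf h',t/K)'$, and let $K\to\infty$. With probability at least $1-e^{-c_2n}$,
$$|\mathbf W\mathbf h+t\mathbf 1|\ge c_1\sqrt n\,|\mathbf h|\quad\text{for all }\mathbf h,t.$$

Next take $L$ disjoint groups of $\lfloor n/L\rfloor$ rows of $\mathbf W$. The squared norm of a group mean is a sum of $m$ independent terms of $L^r$ norm $O(1/n)$, and it exceeds $2L$ with probability $O(\eta)$. With probability $1-O(\eta^L)$, some group has no such excess. Averaging over that group gives
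$$|\mathbf W\mathbf h+t\mathbf 1|\ge\lfloor n/L\rfloor^{1/2}(|t|-\sqrt{2L}\,|\mathbf h|).$$
Combine the two bounds and take $L$ large. ∎

Let $\chi=I(e^2\le n^{1/r})$, so that $\mathrm P(\chi=0)=o(1/n)$. Replace each $e_j$ by $\chi_je_j$. With probability tending to one this changes nothing. Define

$$\mathbf M=\Big(\mathbf P\sum_j\mathbf w_j\mathbf w_j'\mathbf P\Big)^{\dagger},\qquad \mathbf N=n\mathbf M,\qquad \mathbf b=\mathbf M\sum_j\mathbf w_j\chi_je_j,\qquad \mathbf v=\mathbf u-\mathbf b,$$

where $\dagger$ is the Moore–Penrose inverse. Note that $\mathbf M\mathbf u=\mathbf 0$ and $\mathbf u'\mathbf b=0$.

Call a sample regular if it satisfies the bound in Lemma 1 and $\sum_j\chi_je_j^2\le2n$. By Bernstein's inequality, irregularity has probability $O(n^{-D})$. On irregular samples set $\mathbf M=\mathbf 0$ and $\mathbf b=\mathbf 0$. Then $\|\mathbf N\|\lesssim1$ and $|\mathbf b|\lesssim1$ always. The identities below hold on regular samples. The statistics to which we apply them are bounded by powers of $n$, as are the $L^r$ norms of the resulting expressions. We fix $D$ large and omit the negligible errors from irregular samples.

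Let $\mathbf w$ be an additional independent row, let $\mathbb E_w$ be expectation over it, and set

$$q=\mathbf w'\mathbf M\mathbf w,\qquad \omega=\{(1-c_n)(1+q)\}^{-1}.$$

Adding this row produces the updates

$$\mathbf M^+=\mathbf M-\frac{\mathbf M\mathbf w\mathbf w'\mathbf M}{1+q},\quad \mathbf b^+=\mathbf b+\frac{\mathbf M\mathbf w(\chi e-\mathbf b'\mathbf w)}{1+q},\quad \mathrm{RSS}^+=\mathrm{RSS}+\frac{(\chi e-\mathbf b'\mathbf w)^2}{1+q}. \tag{A.3}$$

In particular, $\mathbf M^+\mathbf w=\mathbf M\mathbf w/(1+q)$, and this vector has norm $O(n^{-1/2})$.

**Lemma 2.** *Put $\zeta=|(1-c_n)(1+\operatorname{tr}\mathbf M)-1|$. Then $\mathbb E_w|q-\operatorname{tr}\mathbf M|^r\lesssim\delta^r$, $\|\zeta\|_2\lesssim\delta$, $\|\omega-1\|_r\lesssim\delta$, and $\mathbb E\omega=1+O(1/n)$.*

*Proof.* The first bound follows from (A.1). The last holds because $1/(1+q)$ is one minus a leverage, and the leverages are exchangeable with sum $p+1$. One row changes $\operatorname{tr}\mathbf M$ by $O(1/n)$, so its variance is $O(1/n)$. Consequently $1/(1+\mathbb E\operatorname{tr}\mathbf M)=1-c_n+O(\delta)$, and the other two bounds follow. ∎

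### A.2. Leverages and the least squares error

In Sections A.2 and A.3, take $r>4/3$. Then

$$\delta^2=o(n^{-1/2}),\qquad \eta^{3/2}=o(n^{-1/2}). \tag{A.4}$$

For $i\ge1$, define

$$\omega_i=\frac1{1+P_{ii}w_i^2/n},\qquad \theta_i=\mathbb E(w_i^2-1)\omega_i,\qquad \kappa_i=\frac{(1-c_n)N_{ii}}{P_{ii}},$$

with $\kappa_i=1$ if $P_{ii}=0$. The $\kappa_i$ are bounded. Since $\mathbb E(w^2+1)\min(1,w^2/n)\lesssim\eta$, we have $|\theta_i|\lesssim\eta$.

**Lemma 3.** *(a) Uniformly over vectors $\mathbf g,\mathbf h$ of bounded norm that do not depend on $\mathbf w$,*

$$\begin{aligned}\mathbb E_w[\{(\mathbf g'\mathbf w)(\mathbf h'\mathbf w)-\mathbf g'\mathbf h\}\omega]={}&\sum_{i\ge1}g_ih_i\theta_i+o(n^{-1/2})\\&+O\Big(\eta\Big\{\delta+\zeta+|g_0|+|h_0|+\sum_{i\ge1}|g_ih_i||\kappa_i-1|\Big\}\Big).\end{aligned}$$

*In particular, the left side is $O(\eta)$.*

*(b) $\|\kappa_i-1\|_r\lesssim\delta$ and $\|w_i^2(\omega-\omega_i)\|_r\lesssim\delta$.*

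*Proof.* Let $\mathbf w^{(i)}$ be $\mathbf w$ with coordinate $i$ set to zero. Put
$$z_i=(1-c_n)(1+\mathbf w^{(i)\prime}\mathbf M\mathbf w^{(i)}),\qquad \xi_i=|(\mathbf M\mathbf w^{(i)})_i|/M_{ii}^{1/2},$$
with $0/0=0$. Both are independent of $w_i$. Moreover, $\mathbb E_w\xi_i^2\le\|\mathbf M\|\lesssim1/n$ and $(\mathbb E_w|z_i-1|^r)^{1/r}\lesssim\delta+\zeta$.

With $x=\kappa_iP_{ii}w_i^2/n$, expanding $q$ gives
$$|\omega-(z_i+x)^{-1}|\lesssim\xi_i\sqrt x/(1+x).$$
The derivative of $(z+x)^{-1}-z^{-1}$ in $z\ge1-c_n$ is $O\{\min(1,x)\}$. Replacing first $z_i$ and then $\kappa_i$ by one in this difference, we obtain

$$|\omega-\omega_i-(z_i^{-1}-1)|\lesssim\xi_i\min\Big(1,\frac{|w_i|}{\sqrt n}\Big)+(|z_i-1|+|\kappa_i-1|)\min\Big(1,\frac{w_i^2}n\Big). \tag{A.5}$$

It follows that
$$\mathbb E_w(w_i^2-1)\omega=\theta_i+o(n^{-1/2})+O\{\eta(\delta+\zeta+|\kappa_i-1|)\}.$$
This accounts for the diagonal part in (a).

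For the off-diagonal part $f=\langle\mathbf g\mathbf h'\rangle$, put $q_d=\sum_iM_{ii}w_i^2$. Both $q-\operatorname{tr}\mathbf M$ and $q_d-\operatorname{tr}\mathbf M$ tend to zero in probability, and $\sqrt n\langle\mathbf M\rangle$ is bounded in $L^{2r}$. Thus, in conditional $L^2$ and uniformly in $\mathbf M$,

$$\frac1{1+q}=\frac1{1+q_d}-\frac{\langle\mathbf M\rangle}{(1+\operatorname{tr}\mathbf M)^2}+o(n^{-1/2}).$$

Here $\mathbb E_wf\langle\mathbf M\rangle=2\sum_{i\neq k}g_ih_kM_{ik}=O(1/n)$. For the first term, use
$$\frac1{1+q_d}=\int_0^\infty e^{-t}\prod_ie^{-tM_{ii}w_i^2}\,dt .$$
For $i\ge1$, the zero mean of $w_i$ gives $|\mathbb E_ww_ie^{-tM_{ii}w_i^2}|\lesssim(t/n)^{r-1/2}$. As $|\mathbf g|_1,|\mathbf h|_1\lesssim\sqrt n$, independence yields
$$|\mathbb E_wf/(1+q_d)|\lesssim\eta^2+\eta(|g_0|+|h_0|).$$
This proves (a).

For (b), suppose $P_{ii}>0$ and let $\mathbf h$ be the normalized $i$th column of $\mathbf P$. Then $\kappa_i=(1-c_n)\mathbf h'\mathbf N\mathbf h$. One row changes $\kappa_i$ by at most $(\mathbf h'\mathbf N\mathbf w)^2/n$, so (A.2) gives $\|\kappa_i-\mathbb E\kappa_i\|_r\lesssim\delta$. Take expectations in $1=\sum_j\mathbf h'\mathbf M\mathbf w_j\mathbf w_j'\mathbf h$. By (A.3), part (a), and Lemma 2,
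$$1=(1-c_n)\mathbb E(\mathbf h'\mathbf N\mathbf w)(\mathbf h'\mathbf w)\omega=\mathbb E\kappa_i+O(\delta).$$
The second bound in (b) now follows from (A.5) and independence. ∎

**Lemma 4.** *(a) $\|\mathbf h'\mathbf b\|_r\lesssim\delta$ for every deterministic unit vector $\mathbf h$.*

*(b) $\mathbb E|\mathbf u\circ\mathbf b|_r^r+\mathbb E|\mathbf b\circ\mathbf b|_r^r\lesssim\delta^r$.*

*(c) If $\mathbf b$ and $\tilde{\mathbf b}$ come from samples that share $sn$ rows and are otherwise independent, then $\mathbf b'\tilde{\mathbf b}-cs/(1-cs)\to0$ in $L^r$, uniformly in $s$.*

*Proof.* (a) By (A.3), one row changes $\mathbf h'\mathbf b$ by $O(1/n)$ in $L^r$. Hence (A.2) bounds the fluctuation by $O(\delta)$. The mean is $(1-c_n)\mathbb E\chi e(\mathbf h'\mathbf N\mathbf w)\omega$. Removing $\chi$ costs $O(\delta)$ by Hölder's inequality. What remains is $O(\eta)$ by Lemma 3(a), because $\mathbf N\mathbf u=\mathbf 0$.

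(b) Write $\Delta\mathbf b=\mathbf b^+-\mathbf b$. We have

$$|\Delta b_i|\lesssim\frac1n\sum_{\mathbf h\in\{\mathbf u,\mathbf b\}}|(\mathbf N\mathbf w)_i\,\mathbf h'\mathbf w|,\qquad |\Delta\mathbf b|\lesssim\frac1{\sqrt n}\sum_{\mathbf h\in\{\mathbf u,\mathbf b\}}|\mathbf h'\mathbf w|. \tag{A.6}$$

Split $(\mathbf N\mathbf w)_i\mathbf h'\mathbf w=U_i+U_i^*$, where $U_i^*=\sum_kN_{ik}h_k(w_k^2-1)$ and $\mathbb E_wU_i^2\lesssim1$. For $\mathbf g,\mathbf h$ of bounded norm, Hölder's inequality gives

$$\sum_{i,k}|g_iN_{ik}h_k|^{4/3}=\sum_{i,k}(g_i^2h_k^2)^{1/3}(g_i^2N_{ik}^2)^{1/3}(h_k^2N_{ik}^2)^{1/3}\lesssim1 .$$

This is an instance of the $4/3$ inequality of Littlewood (1930). Since $r\ge4/3$, (A.1) implies $\sum_i\mathbb E_w|g_iU_i^*|^r\lesssim1$.

Apply (A.2) to $f_i=u_ib_i$ and to $f_i=b_i^2$. Their increments are $u_i\Delta b_i$ and $2b_i\Delta b_i+(\Delta b_i)^2$. With $\mathbf g=\mathbf u$ and $\mathbf g=\mathbf b$, respectively,

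$$\sum_i\mathbb E|f_i-\mathbb Ef_i|^r\lesssim\sum_i(\mathbb Eg_i^2/n)^{r/2}+n^{1-r}+n\,\mathbb E|\Delta\mathbf b|^{2r}\lesssim n^{1-r}.$$

It remains to bound the means. Part (a) gives $|\mathbb E\mathbf b|\lesssim\delta$, which controls $\mathbf u\circ\mathbb E\mathbf b$ and $\mathbb E\mathbf b\circ\mathbb E\mathbf b$. The Efron–Stein inequality gives $\operatorname{Var}b_i\lesssim n\mathbb E(\Delta b_i)^2$.

Let $\mathcal B=\{\max_kw_k^2>n\}$. A union bound and independence give $\mathbb E_w(\mathbf h'\mathbf w)^2I_{\mathcal B}\lesssim\eta$. Also,
$$n^{-1}\mathbb E_w\sum_i(U_i^*)^2I_{\mathcal B^c}\lesssim n^{-1}\mathbb E(w^2-1)^2I(w^2\le n)\lesssim\eta .$$
Use the second bound in (A.6) on $\mathcal B$ and the first on $\mathcal B^c$. Then $\operatorname{Var}b_i\le C/n+t_i$, with $t_i\geq0$ and $\sum_it_i\lesssim\eta$. The vector of variances therefore has $\ell_r$ norm $O(\delta)$.

(c) By (A.3), deleting one row, from both samples if it is shared, changes $\mathbf b'\tilde{\mathbf b}$ by $O(1/n)$ in $L^r$. By (A.2), it suffices to compute the mean.

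Put $\Theta=n\mathbb E\operatorname{tr}(\mathbf M\tilde{\mathbf M})$. Deleting a row changes $\Theta$ by $O(1/n)$. For an independent row, (A.1) gives $n\{\mathbf w'\mathbf M\tilde{\mathbf M}\mathbf w-\operatorname{tr}(\mathbf M\tilde{\mathbf M})\}\to0$ in $L^r$.

In the identity $\operatorname{tr}\tilde{\mathbf M}=\sum_j\mathbf w_j'\tilde{\mathbf M}\mathbf M\mathbf w_j$, remove row $j$ from the matrices by (A.3). This creates a factor $(1+q)^{-1}$, and a further factor $(1+\tilde q)^{-1}$ if the row is shared. Lemma 2 gives

$$\frac c{1-c}=\{(1-s)(1-c)+s(1-c)^2\}\Theta+o(1). \tag{A.7}$$

Treat $\mathbf b'\tilde{\mathbf b}=\sum_j\chi_je_j\mathbf w_j'\mathbf M\tilde{\mathbf b}$ in the same way. Every row contributes $\mathbb E\chi e\,\mathbf w'\mathbf M\tilde{\mathbf b}/(1+q)$. This is $o(1/n)$, because $\chi\omega\to1$ boundedly in probability and $\mathbf M\mathbf u=\mathbf 0$. A shared row also contributes

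$$\mathbb E\,\chi e(e-\tilde{\mathbf b}'\mathbf w)\frac{\mathbf w'\mathbf M\tilde{\mathbf M}\mathbf w}{(1+q)(1+\tilde q)}=\frac{(1-c)^2\Theta+o(1)}n .$$

Here we used that $n$ times the fraction is bounded and that $\mathbb E_we(e-\tilde{\mathbf b}'\mathbf w)=1$. Hence $\mathbb E\mathbf b'\tilde{\mathbf b}=s(1-c)^2\Theta+o(1)$, and (A.7) completes the proof. ∎

### A.3. Proof of Theorem 1

Put
$$T=\frac{\mathrm{RSS}}{1-c_n}-\sum_j\chi_jy_j^2,\qquad Y=-\sum_i\psi_i(w_i).$$
By Lemma 3(b) and Minkowski's inequality,

$$\Big\|\sum_i(\omega u_i^2-a_i^2)w_i^2-Y\Big\|_r=\Big\|\sum_iu_i^2\{w_i^2(\omega-\omega_i)-(1-\omega_i)\}\Big\|_r\lesssim\delta. \tag{A.8}$$

**Step 1: Fluctuation.** By (A.3), adding a row changes $T$ by
$$\Delta=\chi\omega(\mathbf v'\mathbf w)^2-\chi y^2+(1-\chi)\omega(\mathbf b'\mathbf w)^2.$$
Since $\mathbf u'\mathbf b=0$,
$$(\mathbf v'\mathbf w)^2=\langle\mathbf v\mathbf v'\rangle+|\mathbf b|^2+\sum_iu_i^2w_i^2+\sum_i(b_i^2-2u_ib_i)(w_i^2-1).$$
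The last sum is $O(\delta)$ in $L^r$, by (A.1) and Lemma 4(b). Decompose $(\mathbf b'\mathbf w)^2$ and $y^2$ similarly.

The off-diagonal forms are bounded in $L^{2r}$, while $\chi$ and $\omega$ tend to one boundedly in probability. Also, $b_0\to0$ in $L^2$. With (A.8), we get

$$\Delta=|\mathbf b|^2+Q+\chi Y+o_{L^2}(1)+O_{L^r}(\delta),\qquad Q=\sum_{i\ne k;\ i,k\ge1}(v_iv_k-a_ia_k)w_iw_k .$$

Let row $j$ play the role of $\mathbf w$, apply $\mathbb E_j-\mathbb E_{j-1}$, and sum over $j$. The term $|\mathbf b|^2$ vanishes. Because $n^{1/r}\delta=n\delta^2=o(\sqrt n)$,

$$T-\mathbb ET=\sum_j\mathbb E_jQ_j+\sum_j(\chi_jY_j-\mathbb E\chi Y)+o_P(\sqrt n). \tag{A.9}$$

**Step 2: Centering.** RSS is the inner product of the responses with the residuals. Therefore
$$\mathbb ET-n\mathbb E\chi Y=n\mathbb E\chi X,\qquad X=e(\mathbf v'\mathbf w)\omega-y^2-Y .$$
As in Step 1, $X=O_{L^2}(1)+O_{L^r}(\delta)$. Hölder's inequality and (A.4) give $\mathbb E(1-\chi)X=o(n^{-1/2})$.

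Apply Lemma 3(a) with $\mathbf g=\mathbf u$ and $\mathbf h=\mathbf v$. We have $\mathbf u'\mathbf v=1$, $\mathbb E\omega=1+O(1/n)$, and $\mathbb EY=\sum_iu_i^2\theta_i$. Thus

$$|\mathbb EX|\lesssim\Big|\sum_iu_i\theta_i\mathbb Eb_i\Big|+\eta\Big[\delta+\mathbb E|b_0|+\Big\{\sum_iu_i^2\mathbb E(\kappa_i-1)^2\Big\}^{1/2}\Big]+o(n^{-1/2}).$$

Boundedness of $\kappa_i$ and Lemma 3(b) give $\mathbb E(\kappa_i-1)^2\lesssim\eta$. By Lemma 4(a), the right side is $O(\eta\delta+\eta^{3/2})+o(n^{-1/2})$, which is $o(n^{-1/2})$.

Set $G_n=-n^{-1/2}\sum_j\mathbb E_jQ_j$. Then (A.9) becomes
$$T=-\sqrt n(G_n+J_n)+o_P(\sqrt n).$$
Since $\|Y\|_r\lesssim1$ and $|\mathbb EY|\lesssim\eta$, we have $T/n=O_P(\delta)$. Also, $\mathrm{TSS}=\sum_jy_j^2+O_P(1)=n\{1+O_P(\delta)\}$. Consequently,

$$\frac{1-R^2}{(1-c_n)(1-\rho_p^2)}-1=\frac{T+O_P(1)}{\mathrm{TSS}}=\frac Tn+O_P(\delta^2),$$

which proves (2.1).

**Step 3: Normality and independence.** The variable $g_j=\mathbb E_jQ_j$ is the off-diagonal form in $w_{j1},\dots,w_{jm}$ with matrix $\mathbf C_j=\mathbb E_{j-1}\mathbf v\mathbf v'-\mathbf a\mathbf a'$, where $\mathbf v$ is computed without row $j$. Let $\tilde{\mathbf v}$ be a conditionally independent copy of $\mathbf v$ given the first $j-1$ rows. By Lemma 4(a) and (c), uniformly in $j$,

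$$\|\mathbf C_j\|_F^2=\mathbb E_{j-1}\{(\mathbf v'\tilde{\mathbf v})^2-2(\mathbf a'\mathbf v)^2+1\}=(1-cj/n)^{-2}-1+2\rho^2+o_{L^1}(1).$$

By Lemma 4(a) and (b), row zero of $\mathbf C_j$ is negligible, and its diagonal is $(-d_i)$ up to a vector of vanishing $\ell_2$ norm. Hence $\mathbb E_{j-1}g_j^2=V_{nj}+o_{L^1}(1)$, where
$$V_{nj}=2\Big\{(1-cj/n)^{-2}-1+2\rho^2-\sum_id_i^2\Big\},\qquad \frac1n\sum_jV_{nj}=V_n+o(1).$$

Put $\pi_i=\mathbb Ewe^{\mathrm it\psi_i(w)/\sqrt n}$. The zero mean of $w$ gives $|\pi_i|\lesssim\{(a_i^2+u_i^2)/\sqrt n\}^{r-1/2}$. By independence of the coordinates,
$$|\mathbb E_{j-1}g_je^{-\mathrm itY_j/\sqrt n}|\le\|\mathbf C_j\|_F\sum_i|\pi_i|^2=o(n^{-1/2}).$$

Let $\varphi_n=\mathbb Ee^{-\mathrm itY/\sqrt n}$. Since $g_j$ is conditionally bounded in $L^{2r}$ and $Y/\sqrt n\to0$ in probability, Taylor expansion in $g_j$ yields
$$\mathbb E_{j-1}e^{-\mathrm i(sg_j+tY_j)/\sqrt n}=\varphi_n\Big(1-\frac{s^2V_{nj}}{2n}\Big)+o_{L^1}(1/n),$$
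uniformly in $j$. Iterating and using $\varphi_n^n=\mathbb Ee^{\mathrm itJ_n}$ proves (2.2). ∎

### A.4. Proof of Corollary 1

If $\mathbb E|w|^3<\infty$, dominated convergence gives $\sqrt n\,\mathbb E(w^2+1)\min(1,w^2/n)\to0$. In that case we may replace $\psi_i(t)$ by $d_i(t^2-1)$ in $J_n$. Part (a) then follows from Lindeberg's theorem and (2.2).

For (b), let $w^*$ be an independent copy of $w$, and put
$$\Lambda_n^*=\sum_i\mathbb E\min[n,\{\psi_i(w)-\psi_i(w^*)\}^2]\le4\Lambda_n .$$
Restricting to $|w^*|\le2$ gives $\Lambda_n\lesssim\Lambda_n^*+\sum_id_i^2+o(1)$. For each fixed $K$,
$$\Lambda_n^*\ge\tfrac12\sum_id_i^2\;\mathbb E(w^2-w^{*2})^2I(|w|,|w^*|\le K)-o(1).$$
As $\mathbb Ew^4=\infty$, boundedness of $\Lambda_n^*$ forces $\sum_id_i^2\to0$.

If $\Lambda_n\to0$, truncation at $\psi_i^2=n$ and Chebyshev's inequality show that $J_n$ is deterministic up to $o_P(1)$. This proves sufficiency.

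Conversely, tightness of $\sqrt n(R^2-\lambda_n)$ makes $J_n$ tight after centering. Then $|\mathbb Ee^{\mathrm itJ_n}|\ge1/2$ on some fixed interval $[0,t_0]$. Apply $1-x\le-\log x$ to the squared modulus of each factor of this characteristic function, and integrate:
$$\Lambda_n^*\lesssim-\int_0^{t_0}\log|\mathbb Ee^{\mathrm itJ_n}|\,dt .$$
Thus $\Lambda_n^*$ is bounded and $\sum_id_i^2\to0$. If the limit is $N(0,\sigma_1^2)$, then (2.2) forces $|\mathbb Ee^{\mathrm itJ_n}|\to1$. Hence $\Lambda_n^*\to0$ and $\Lambda_n\to0$.

For (c), apply the same argument to $d_i(t^2-1)$. For any tail index $\alpha\in(2,4)$, integration of the tail gives
$$\mathbb E\min\{n,d^2(w^2-1)^2\}\asymp n^{1-\alpha/4}|d|^{\alpha/2},\qquad |d|\le1 .$$
The truncation bias $\sqrt n\,\mathbb E|d(w^2-1)|I\{|d(w^2-1)|>\sqrt n\}$ is at most of the same order. No change of centering is therefore needed.

For (d), we have $\mathbb EJ_n=\sqrt nB_n$, $\sum_id_i^2\to0$, and $\mathbb E|J_n-\mathbb EJ_n|^r\lesssim n^{2-3r/2}\to0$. ∎

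### A.5. Proof of Theorem 2

We may assume $\gamma\le1/2$. Put $s=n^{1-\gamma}\log n$, so that $\sqrt n\ll s\ll n$. It suffices to show that $Z=\mathrm{RSS}/\mathrm{TSS}$ has vanishing probability of lying in any deterministic interval $\mathcal J$ of length $O(n^{-\gamma})$. Lemma 1 gives $c_0/2\le Z\le3$ with probability tending to one. We may thus assume that the center $\lambda$ of $\mathcal J$ is bounded away from zero and infinity.

**Step 1: Planting a row.** Suppose a row has density $g$ with respect to the law of $\mathbf w$, where $\mathbb Eg^2=o(n)$. Substituting it for a uniformly chosen row produces the sample density $n^{-1}\sum_jg(\mathbf w_j)$, which tends to one in $L^2$. Since $Z$ is symmetric in the rows, computing it from $n-1$ ordinary rows and this row changes its law by $o(1)$ in total variation. The planted response is not truncated.

Fix an integer $K$. We construct $K$ such rows. Combined with the same $n-1$ ordinary rows, they give statistics $Z_1,\dots,Z_K$. We show that, with probability tending to one, at most two of these lie in $\mathcal J$. Then $\mathrm P(Z\in\mathcal J)\le2/K+o(1)$, which proves (2.3).

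Choose $L$ so that $\mathrm P(t<|w|\le Lt)\asymp t^{-\alpha}$ for $t\ge1$. We shall specify a set $\mathcal I$ with $\sum_{\mathcal I}a_i^2\gtrsim1$ and $\min_{\mathcal I}a_i^2\gtrsim1/n$, and levels $t_i$ with $s\le a_i^2t_i^2\le n$. Draw $i\in\mathcal I$ with probability proportional to $a_i^2$. In the $\ell$th planted row, condition coordinate $i$ on
$$(2L)^\ell t_i<|w_i|\le L(2L)^\ell t_i,$$
and call its square $X_\ell$. All other coordinates are common to the $K$ rows. The $X_\ell$ and their pairwise distances are of order $t_i^2$. If the other coordinates have their ordinary law, then

$$\mathbb Eg^2\lesssim1+\max_{i\in\mathcal I}a_i^2t_i^\alpha. \tag{A.10}$$

Compute $\mathbf M$, $\mathbf v$, RSS, TSS, and $\bar y$ from the ordinary rows. We need two facts.

First, $v_i=O_P(|a_i|)$, because the average of $v_i^2/a_i^2$ over the choice of $i$ is $O(|\mathbf v|^2)$.

Second, for an index $k$ chosen independently of the ordinary rows with $P_{kk}\gtrsim1$, the quantity $nM_{kk}$ is bounded away from zero in probability. Indeed, $M_{kk}\ge P_{kk}/\sum_j(\mathbf h'\mathbf w_j)^2$ on regular samples, where $\mathbf h$ is the normalized $k$th column of $\mathbf P$.

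A planted row increases TSS by $(1-1/n)(y-\bar y)^2$. In both constructions below, this is $a_i^2X_\ell+o_P(s)$. By (A.3), $Z_\ell\in\mathcal J$ therefore implies

$$\frac{(\mathbf v'\mathbf w)^2}{1+q}-\lambda a_i^2X_\ell=F+o_P(s), \tag{A.11}$$

where $\mathbf w$ is the $\ell$th planted row and $F=\lambda\,\mathrm{TSS}-\mathrm{RSS}$ does not depend on $\ell$.

**Step 2: Two large components.** Since $\sum_{k\ge1}P_{kk}=p$, a number of order $n$ of the indices satisfy $P_{kk}\ge c/2$. Let $\mathcal K$ be the half of them with the smallest $a_k^2$. Then $\sum_{\mathcal K}a_k^2\le1/2$ and $\max_{\mathcal K}a_k^2\lesssim1/n$.

Take $\mathcal I$ disjoint from $\mathcal K$, and set $t_i^2=s/a_i^2$. Draw $k$ uniformly from $\mathcal K$, and also condition coordinate $k$ on $1<|w_k|/\sqrt{n\log n}\le L$. By disjointness, this multiplies the bound (A.10) by $O\{n^{\alpha/2-1}(\log n)^{\alpha/2}\}$.

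As $k$ is uniform, $a_kw_k$ and $v_kw_k$ are $O_P(\sqrt{\log n})$. Hence $(\mathbf v'\mathbf w)^2=O_P(s)$. Likewise $M_{ik}=O_P(n^{-3/2})$, and $t_i\lesssim n$, so
$$(\mathbf M\mathbf w)_k=M_{kk}w_k+O_P(n^{-1/2}).$$
Thus $q\ge(\mathbf M\mathbf w)_k^2/M_{kk}\to\infty$ in probability, and the first term of (A.11) is $o_P(s)$. The numbers $a_i^2X_\ell$ are separated by distances of order $s$. With probability tending to one, at most one $Z_\ell$ lies in $\mathcal J$.

For (a), take $\mathcal I=\{i\notin\mathcal K:a_i^2\ge1/(4m)\}$. Up to logarithms, $\mathbb Eg^2\lesssim n^{\alpha-2}s^{\alpha/2}$. This is $o(n)$ when $\gamma>3-6/\alpha$, which proves (a).

For (b), pass to subsequences on which either $\max_ia_i^2\gtrsim1$ or $\sum_ia_i^2P_{ii}\ge3\varepsilon$ for a fixed $\varepsilon>0$. In the first case, let $\mathcal I$ consist of a maximizing index. Up to logarithms, $\mathbb Eg^2\lesssim n^{\alpha/2-1}s^{\alpha/2}$. This is $o(n)$ when $\gamma>2-4/\alpha$.

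**Step 3: One large component.** In the remaining case, plant coordinate $i$ only, with
$$\mathcal I=\{i:P_{ii}\ge\varepsilon,\ a_i^2\ge\varepsilon/m\},\qquad t_i^2=\max\Big(\frac s{a_i^2},\frac{\sqrt{sn}}{|a_i|}\Big).$$
Then $\sum_{\mathcal I}a_i^2\ge\varepsilon$. For $\gamma>2-4/\alpha$, (A.10) gives
$$\mathbb Eg^2\lesssim n^{\alpha/2-1}s^{\alpha/2}+(sn)^{\alpha/4}=o(n).$$

Let $z=1+\mathbf w^{(i)\prime}\mathbf M\mathbf w^{(i)}$. It is $O_P(1)$ and common to all planted rows. We have $1+q=(z+M_{ii}X_\ell)\{1+O_P(n^{-1/2})\}$ and $v_i^2X_\ell=O_P(n)$. Therefore
$$\frac{(\mathbf v'\mathbf w)^2}{1+q}=\frac{v_i^2X_\ell}{z+M_{ii}X_\ell}+O_P(\sqrt n).$$

If three of the $Z_\ell$ lie in $\mathcal J$, then (A.11) shows that the quadratic polynomial
$$X\mapsto v_i^2X-(\lambda a_i^2X+F)(z+M_{ii}X)$$
is $o_P(s)(1+t_i^2/n)$ at three points separated by distances of order $t_i^2$. Its second divided difference gives
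$$\lambda a_i^2M_{ii}t_i^4=o_P(s)(1+t_i^2/n).$$
However, $a_i^2t_i^4/n\ge s\max(1,t_i^2/n)$, and $nM_{ii}$ is bounded away from zero in probability. The event thus has vanishing probability.

Finally, if $m=p+1$, then $P_{ii}=1-u_i^2$, and
$$\sum_ia_i^2(a_i^2+P_{ii})\ge1-\tfrac14\sum_iu_i^4\ge\tfrac34 .\qquad∎$$

### A.6. Proof of Theorem 3

Choose $r>6/5$ in Section A.1. Let $\mathbf H$ be the hat matrix, including the intercept. It is independent of the $y_j$ and has trace $p+1$ with probability tending to one. Hence

$$(R^2-c_n)\,\mathrm{TSS}=\sum_{j\ne l}H_{jl}y_jy_l+\sum_j(H_{jj}-c_n)(y_j^2-1)+O_P(1). \tag{A.12}$$

Lemma 2 gives $\|H_{jj}-c_n\|_r\lesssim\delta$. Split $y_j^2-1$ into its off-diagonal part, which has variance at most two, and $(m-p)^{-1}\sum_{i>p}(w_{ji}^2-1)$, which is $O(\delta)$ in $L^r$. Condition on $\mathbf H$. The contribution of the first part to (A.12) is $o(\sqrt n)$ in $L^2$. That of the second has $L^r$ norm
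$$O(n^{1/r}\delta^2)=O(n^{3/r-2})=o(\sqrt n).$$

Theorem 5.2 of de Jong (1987) implies that a zero-diagonal quadratic form in independent standardized variables is asymptotically normal if their squares are uniformly integrable, the matrix has bounded operator norm, and the variance diverges. This applies conditionally to the first sum in (A.12), whose variance is
$$2\Big(\operatorname{tr}\mathbf H-\sum_jH_{jj}^2\Big)=2nc(1-c)\{1+o_P(1)\}.$$
Since $\mathrm{TSS}/n\to1$ in probability, the theorem follows. ∎

### A.7. Proof of Corollary 2

Here $u_m^2=1$ and $P_{mm}=0$. Thus $\psi_i(t)=d_i(t^2-1)$, with $d_m=-\rho_p^2$, $d_i\ge0$ for $i<m$, and $\sum_{i<m}d_i=\rho_p^2$.

If $\mathbb Ew^4=\infty$, Section A.4 shows that tightness forces $\sum_id_i^2\to0$, and so $\rho=0$. With Corollary 1(a), this proves (a).

The proof of Corollary 1(c) used $\alpha>3$ only to replace $\psi_i(t)$ by $d_i(t^2-1)$. It therefore applies here for $\alpha>8/3$. Since $\rho_p^\alpha\le\sum_i|d_i|^{\alpha/2}\le2\rho_p^\alpha$, part (b) follows.

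Finally, $a_m^2=1-\rho_p^2$ is bounded away from zero. Theorem 2(b), with some $\gamma<1/2$, gives (c). ∎
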